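# The spectrum of the strain Hessian by reflection symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strain criterion measures the lack of fit in classical multidimensional scaling. For target dimension three, Lewis and Trosset found the eigenvectors and eigenvalues of its Hessian on the space of symmetric matrices. A short, self-contained proof of their theorem is given. The eigenvectors are identified by a reflection, and the one nontrivial family of eigenvalues is read from a quadratic equation. No eigenvector is differentiated, and no formula for the gradient or the Hessian is needed. The proof holds for $n$ objects in any target dimension $p<n$, at every point where the criterion is twice differentiable, including such points with repeated eigenvalues. The points of twice differentiability are characterized exactly.

*Keywords:* Classical multidimensional scaling; Strain criterion; Spectral functions; Hessian; Reflections

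## 1. Introduction

Classical multidimensional scaling (MDS), due to Torgerson (1952) and Gower (1966), represents $n$ objects by points in $\mathbb{R}^p$, where $1\le p<n$. It converts a symmetric matrix $D$ of squared dissimilarities into

$$\tau(D)=-\tfrac12 PDP,\qquad P=I-ee^T/n,\qquad e=(1,\dots,1)^T,$$

and builds the points from the $p$ largest positive eigenvalues of $\tau(D)$, or from all the positive ones if there are fewer. The sum of squares of the unused eigenvalues is the *strain criterion*. Thus the criterion is $F=F_p\circ\tau$, where

$$F_p(T)=\|T\|_F^2-\sum_{i=1}^p[\max(\mu_i,0)]^2 \tag{1}$$

for a symmetric matrix $T$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$. We regard $F$ as a function on all real symmetric $n\times n$ matrices, with the inner product $\langle X,Y\rangle_F=\operatorname{trace}(XY)$.

Derivatives of $F$ matter when the dissimilarities are themselves unknowns, as in molecular conformation. Sibson (1979) studied perturbations of classical MDS, and Trosset (2002) used the gradient of $F$ for optimization. For $p=3$, Lewis and Trosset (2006, Theorem 5.1 and Section 5.4) determined the whole spectrum of the Hessian. They expanded a simple eigenpair to second order, assembled a three-term formula for the Hessian, and applied each term to each proposed eigenvector. They took the existence of the Hessian from Lewis and Sendov (2001), and stated the extension to repeated leading eigenvalues without proof.

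Their theorem can also be deduced from more general results, which then carry the work. One is the formula of Lewis and Sendov (2001) for the Hessian of a spectral function. The shortest derivations of it known to us follow Šilhavý (2000); see Drusvyatskiy and Kempton (2015, Section 5) and Scheuer (2018, Section 2). Once smoothness and a gradient formula are available, they differentiate the gradient along rotations, and then make a separate argument for repeated eigenvalues. A second route writes the gradient as a matrix function and applies the Daleckii–Krein formula (Bhatia, 1997, Section V.3). A third expresses the Hessian of a squared distance through curvature; see Feppon and Lermusiaux (2018) and Noferini and Poloni (2026, Theorem 1.9).

Our purpose is to obtain the spectrum from values of $F$ alone. Reversing the sign of one eigenvector of $\tau(D)$ shows that mixed second derivatives vanish. Each pure second derivative then involves at most two eigenvalues, and hence at most a quadratic equation. Beyond calculus and the spectral theorem, we use only the continuity of ordered eigenvalues and Cauchy's integral formula for $z^2$. The latter serves only to show that the Hessian exists.

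These devices are classical. The contour integral in Section 3 is standard in perturbation theory (Kato, 1966, Chapter II). The reflections that commute with a symmetric matrix are discussed by Dellnitz et al. (2019), and using reflections to eliminate cross terms is the familiar argument for orthotropic elastic materials (Love, 1927). The closest earlier arguments are the rotation arguments cited above. The advantage of reflections is that they leave the base point fixed, so that the gradient does not enter, and that they work in the same way whether or not eigenvalues are repeated.

## 2. A basis for the symmetric matrices

Fix a symmetric $D$ and let $A=\tau(D)$. Because $Ae=0$, we can choose orthonormal eigenvectors $v_1,\dots,v_n$ of $A$, with eigenvalues $\lambda_1,\dots,\lambda_n$, such that

$$\lambda_1\ge\dots\ge\lambda_{n-1},\qquad v_n=e/\sqrt n,\qquad \lambda_n=0.$$

Any such choice will do. Note that the trivial eigenvalue is listed last even if others are negative.

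Let $r$ be the number of positive terms among $\lambda_1,\dots,\lambda_p$. Call $\lambda_1,\dots,\lambda_r$ *retained* and $\lambda_{r+1},\dots,\lambda_{n-1}$ *discarded*. Then (1) reads

$$F(D)=\|A\|_F^2-\sum_{j\le r}\lambda_j^2=\sum_{r<k<n}\lambda_k^2. \tag{2}$$

The matrices

$$V_{jk}=v_jv_k^T+v_kv_j^T,\qquad 1\le j\le k\le n,$$

are mutually orthogonal and span the symmetric matrices. Since $Pv_n=0$ and $Pv_k=v_k$ for $k<n$,

$$\tau(V_{jn})=0,\qquad \tau(V_{jk})=-\tfrac12V_{jk}\quad(k<n). \tag{3}$$

## 3. Twice differentiability of the strain criterion

No discarded eigenvalue exceeds $\max(\lambda_p,0)$. Call $D$ *regular* if every discarded eigenvalue is strictly smaller than this number.

**Theorem 3.1.** *If $D$ is regular, then $F$ is infinitely differentiable near $D$. Otherwise $F$ is not twice differentiable at $D$.*

**Proof.** Let $D$ be regular. The ordered eigenvalues of $\tau(D)$ on $e^\perp$ depend continuously on $D$. Under a small perturbation the first $r$ stay positive and, if $r<p$, the others stay negative. So $r$ is constant near $D$.

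The retained eigenvalues are strictly larger than all the others. Choose a positively oriented circle $\Gamma$ in the complex plane with $\lambda_1,\dots,\lambda_r$ inside and $\lambda_{r+1},\dots,\lambda_n$ outside. For $D'$ near $D$, the retained eigenvalues of $T=\tau(D')$ are exactly those inside $\Gamma$, and no eigenvalue $\mu_i$ of $T$ lies on $\Gamma$. As $\operatorname{trace}(zI-T)^{-1}=\sum_i(z-\mu_i)^{-1}$, Cauchy's formula gives

$$F(D')=\|T\|_F^2-\frac1{2\pi\mathrm i}\oint_\Gamma z^2\operatorname{trace}(zI-T)^{-1}\,dz.$$

The integrand is rational in $z$ and the entries of $D'$, and its denominator $\det(zI-T)$ does not vanish on $\Gamma$. We may therefore differentiate under the integral any number of times.

If $D$ is not regular, then $\lambda_{r+1}$ is discarded and equals $a=\max(\lambda_p,0)$. Subtracting $tV_{r+1,r+1}$ from $D$ changes this eigenvalue to $a+t$ and fixes the others. For $t<0$ it remains discarded. For $t>0$ it is retained and, if $a>0$, displaces an eigenvalue equal to $a$. Along this line, therefore, $F$ is a constant plus $[a+\min(t,0)]^2$, which has no second derivative at $t=0$. ∎

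We will use one fact from this proof repeatedly: near a regular point, retained eigenvalues stay retained and discarded eigenvalues stay discarded, because none crosses $\Gamma$.

## 4. The spectrum of the Hessian

**Theorem 4.1.** *Suppose that $F$ is twice differentiable at $D$, i.e., that $D$ is regular, and let $H=\nabla^2F(D)$. Then $HV_{jk}=h_{jk}V_{jk}$ for $1\le j\le k\le n$, where*

$$h_{jk}=\begin{cases}
0 & \text{if } k\le r \text{ or } k=n,\\[4pt]
\dfrac12 & \text{if } r<j\le k<n,\\[8pt]
\dfrac{\lambda_k}{2(\lambda_k-\lambda_j)} & \text{if } j\le r<k<n.
\end{cases} \tag{4}$$

The case $k=n$ is immediate. By (3), translation along $V_{jn}$ does not change $F$, so $HV_{jn}=0$. For the rest of the proof all indices are less than $n$.

### 4.1. The eigenvectors

Let $V=V_{jk}$ and $W=V_{lm}$ be distinct. By (3),

$$F(D-2sV-2tW)=F_p(A+sV+tW). \tag{5}$$

The mixed second derivative of (5) at $s=t=0$ is $4\langle HV,W\rangle_F$. We show that it vanishes.

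*Case (a): $j<k$ or $l<m$.* Say $j<k$. Since the pairs are distinct, some $i\in\{j,k\}$ does not belong to $\{l,m\}$. The reflection $S=I-2v_iv_i^T$ reverses $v_i$ and fixes the other basis vectors, so

$$S(A+sV+tW)S^{-1}=A-sV+tW.$$

Similar matrices have the same eigenvalues. Hence (5) is even in $s$, and the mixed derivative is zero.

*Case (b): $j=k$ and $l=m$.* The perturbation replaces $\lambda_j$ by $\lambda_j+2s$ and $\lambda_l$ by $\lambda_l+2t$. By (2), near the origin (5) is a function of $s$ plus a function of $t$. Again the mixed derivative is zero.

Since $H$ is self-adjoint and annihilates every $V_{jn}$, it is diagonal in the basis $\{V_{jk}\}$.

### 4.2. The eigenvalues

Let $V=V_{jk}$ and $HV=hV$. The Taylor coefficient of $t^2$ in $F(D-2tV)=F_p(A+tV)$ is $2h\|V\|_F^2$. The perturbation $tV$ acts only on the span of $v_j$ and $v_k$, so only $\lambda_j$ and $\lambda_k$ move.

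*Case (a): both are retained.* The discarded eigenvalues are fixed. By (2), $F_p(A+tV)$ is constant for small $t$, so $h=0$.

*Case (b): both are discarded.* The retained eigenvalues are fixed. By (2), $F_p(A+tV)$ is $\|A+tV\|_F^2$ minus a constant for small $t$, so $h=\frac12$.

*Case (c): $\lambda_j$ is retained and $\lambda_k$ is discarded.* The only discarded eigenvalue that moves is the smaller eigenvalue $\mu$ of

$$\begin{pmatrix}\lambda_j&t\\ t&\lambda_k\end{pmatrix}.$$

It satisfies $(\mu-\lambda_j)(\mu-\lambda_k)=t^2$ and tends to $\lambda_k$ as $t\to0$. Therefore

$$\frac{F_p(A+tV)-F_p(A)}{t^2}=\frac{\mu^2-\lambda_k^2}{(\mu-\lambda_j)(\mu-\lambda_k)}=\frac{\mu+\lambda_k}{\mu-\lambda_j}\longrightarrow\frac{2\lambda_k}{\lambda_k-\lambda_j}.$$

This limit is $2h\|V\|_F^2=4h$, which completes the proof of Theorem 4.1. ∎

### 4.3. Interpretation, and the case $p=3$

Lewis and Trosset (2006) assume that the three largest eigenvalues of $A$ are nonzero and that the third, if positive, exceeds the fourth. Because zero is always an eigenvalue, those three must be positive. Their hypothesis thus says that $D$ is regular with $r=p=3$. The identity

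$$\frac{\lambda_k}{2(\lambda_k-\lambda_j)}=\frac12\left[1+\frac{\lambda_j}{\lambda_k-\lambda_j}\right]$$

puts the last line of (4) in their form.

For $j<k\le3$ they give the value $\frac12[1-(\lambda_k-\lambda_j)(\lambda_k-\lambda_j)^+]$, where $+$ denotes the pseudoinverse. This is $0$ when $\lambda_j\ne\lambda_k$. At a tie their expression must be extended by continuity, since literal substitution would give $\frac12$. Theorem 4.1 proves that $0$ is the correct value. It also covers regular points with $r<p$, which their hypothesis excludes.

Their link between nonconvexity and surplus dimensions is visible in (4): $h_{jk}<0$ exactly when $\lambda_j$ is retained and $\lambda_k$ is positive but discarded. If $D$ is regular and $A$ has $q$ positive eigenvalues, then $H$ has $p\max(q-p,0)$ negative eigenvalues.

## 5. Formulas for the gradient and Hessian

The derivative formulas on which the original proof rests now follow as consequences. For each distinct retained eigenvalue $\lambda$, let $E_\lambda$ be the orthogonal projection onto its eigenspace, and let $G_\lambda=P(A-\lambda I)^+P$.

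**Corollary 5.1.** *If $D$ is regular, then*

$$\nabla F(D)=\tfrac12PDP+\sum_{j\le r}\lambda_jv_jv_j^T \tag{6}$$

*and, for every symmetric $X$,*

$$HX=\tfrac12PXP-\tfrac12\sum_\lambda E_\lambda XE_\lambda+\tfrac12\sum_\lambda\lambda\,(G_\lambda XE_\lambda+E_\lambda XG_\lambda), \tag{7}$$

*where $\lambda$ runs over the distinct retained eigenvalues.*

**Proof.** The gradient is orthogonal to $V_{jn}$ by (3). It is orthogonal to $V_{jk}$ for $j<k<n$ because reflecting $v_j$ shows that $F_p(A+tV_{jk})$ is even in $t$. By (2) and (3), its inner product with $v_kv_k^T$ is $0$ if $\lambda_k$ is retained and $-\lambda_k$ if $\lambda_k$ is discarded. So $\nabla F(D)=-\sum_{r<k<n}\lambda_kv_kv_k^T$, which is (6).

The right side of (7) sends each $V_{jk}$ to a multiple of itself. The multiple is $0$ if $k=n$, is $\frac12$ if $r<j\le k<n$, and is $\frac12+\frac12\lambda_j/(\lambda_k-\lambda_j)$ if $j\le r<k<n$. If $k\le r$, it is $\frac12-\frac12=0$ when $\lambda_j=\lambda_k$, and otherwise

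$$\frac12+\frac12\left[\frac{\lambda_j}{\lambda_k-\lambda_j}+\frac{\lambda_k}{\lambda_j-\lambda_k}\right]=0.$$

These values agree with (4). ∎

When $r=p=3$ and the retained eigenvalues are simple, (6) and (7) are formulas (21) and (22) of Lewis and Trosset (2006).

## 6. Hollow symmetric matrices

Dissimilarity matrices are hollow, i.e., have zero diagonal. Lewis and Trosset parameterize the hollow symmetric matrices by

$$\zeta(D)=D-\tfrac12(ed^T+de^T),$$

where $d$ is the vector of diagonal entries of $D$. They show that the *reduced Hessian*, the Hessian of $F\circ\zeta$, has the same eigenvectors and eigenvalues as $H$. This also needs no calculation. Since $Pe=0$, we have $\tau\circ\zeta=\tau$, so $F\circ\zeta$ and $F$ are the same function. Theorem 4.1 therefore describes the reduced Hessian at every regular point.

As in their work, no formula is claimed for the spectrum of the *projected* Hessian, which is obtained by compressing $H$ to the hollow subspace.

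## 7. Concluding remarks

The argument explains why the strain Hessian can be diagonalized explicitly. Case (a) of Section 4.1 uses only the fact that $F_p$ depends on eigenvalues alone, so the off-diagonal eigenvectors $V_{jk}$ are dictated by symmetry. The diagonal ones arise because strain is locally a sum of functions of single eigenvalues. With the eigenvectors known in advance, the Hessian never has to be assembled, and all dependence of its spectrum on the data is found in a $2\times2$ matrix that couples one retained eigenvalue to one discarded eigenvalue.
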